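\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tb}{\bar\theta}
\newcommand{\umin}{u^{\mathrm{min}}}
\newcommand{\umax}{u^{\mathrm{max}}}
\newcommand{\Ti}{\mathcal{T}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\Op}{\mathcal{O}}

\begin{document}

\title{Best and Worst Congestion Forecasts for Increase-Decrease Gaming on a Feeder with a Fixed Day-Ahead Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consumers who foresee congestion can buy energy day-ahead merely to be paid for giving it up in a redispatch market. The cost of this increase-decrease gaming depends on what they know, and a Distribution System Operator (DSO) has to decide what to tell them. In this paper, we determine the exact range of the expected redispatch cost over all public and private forecasts that do not depend on the recipient's utility. The setting is the mean field game of Silani and Tindemans with one constraint, one time slot, a fixed day-ahead price, a positive Lipschitz density of utilities, and uncertain congestion with no atom at the threshold. We show that every such information structure has a Nash equilibrium and a unique equilibrium consumption. The highest cost is produced by an ordinary congestion alarm with a particular safety margin. The lowest cost is given by an explicit convex program, which we solve in closed form for linear demand. It is attained by hiding the milder congested days among uncongested ones and announcing the rest, and it can be below the costs of both secrecy and transparency by an arbitrarily large factor. A DSO that can commit, is the consumers' only source of information and forecasts accurately enough can come arbitrarily close to this cost in every equilibrium.
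\end{abstract}

\section{Introduction}\label{sec:intro}
Electric vehicles, heat pumps and batteries are pushing distribution networks to their limits. One remedy is a redispatch market, in which the Distribution System Operator (DSO) pays consumers to reduce the schedules that they bought in the day-ahead market. A consumer who expects such a payment may schedule energy that it does not want. This is increase-decrease gaming, and it needs no market power \cite{hirth}. What it does need is a forecast. European law reflects this: it permits non-market-based redispatch where congestion is so regular and predictable that a market would invite strategic bidding \cite{eu}.

The game and its remedies have been studied from several directions. In \cite{holmberg15}, a continuum of producers is shown to reach an efficient dispatch under zonal pricing with counter-trading, while earning arbitrage profits. In \cite{ehrhart26}, gaming is shown to persist among finitely many providers with private costs and uncertain network constraints. Availability payments are analyzed in \cite{ehrhart25}, changes to zones and tariffs in \cite{holmberg24}, and alternative connection agreements in \cite{holst}. It is shown in \cite{linnenbrink} that a fairness restriction on the first market stage raises procurement costs. Our starting point is the stochastic mean field game of Silani and Tindemans \cite{st}, in which all consumers share one forecast of the inflexible load. They prove that the equilibrium is unique when congestion is uncertain, and observe that it need not be when congestion is certain and the day-ahead price is fixed.

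In these works, the information of the participants is given. In practice, the DSO decides which load data, forecasts and warnings to release, and consumers may use different forecasts. To our knowledge, it is not known how much gaming can be removed by controlling information, how much can be caused by it, or which forecasts do so. In this paper, we answer these three questions for the model of \cite{st} with a fixed day-ahead price.

Our approach is that of information design \cite{kg,bm}, which has been applied to competition for resources in \cite{yang} and to nonatomic games in \cite{koessler}. The closest results concern a single receiver. Non-monotone pooling of states appears in \cite{rayo}, ranking states by a gain-to-cost ratio in \cite{goldstein}, and nested pools in \cite{guo}; a general theory for smooth payoffs is given in \cite{kcw}. Our optimal policy uses these patterns, and its closed form uses ironing as in \cite{myerson}. Those results do not cover the present game, because the receivers interact through the redispatch price. A forecast can create the very congestion that it predicts, and different consumers can be told different things.

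We consider one constraint and one time slot, under Assumptions~\ref{as:demand} and \ref{as:cong} below, and allow every public or private forecast that does not depend on the recipient's utility. The contributions are as follows: (i) every information structure has a Nash equilibrium, and all its equilibria give the same consumption and consumer welfare (Theorem~\ref{th:unique}); (ii) the most costly structure is a public two-level alarm, with a threshold that makes the mean congestion price on alarm days equal to the day-ahead price, or always on if no threshold does (Theorem~\ref{th:worst}); (iii) the least cost is given by a convex program, and an optimal policy is constructed from its solution (Theorem~\ref{th:best}); (iv) for linear demand, the least cost and the policy are obtained in closed form (Theorem~\ref{th:linear}); (v) a DSO that controls the consumers' information and has a sufficiently accurate forecast can approach the least cost in every equilibrium (Theorem~\ref{th:robust}).

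\subsection{Notation}
We write $[y]^+=\max(y,0)$, and $\E[W;\mathcal{E}]$ for the expectation of $W$ times the indicator of the event $\mathcal{E}$. All functions are measurable, and statements about agents, messages and states hold up to null sets.

\section{Model description}\label{sec:model}
In this section, we recall the two-stage market of \cite{st} and add forecasts to it. The day-ahead price $p$ is fixed, as in \cite[Sec.~III-D]{st}. This describes a feeder that is small relative to its bidding zone.

There is a continuum of risk-neutral consumers (agents), each of whom privately knows its utility $u$ per unit of energy. Let $\eta(u)$ be the density of flexible demand and $\phi(u):=\int_u^{\umax}\eta(w)dw$.

\begin{assumption}\textbf{(Demand).}\label{as:demand}
We have $0\le\umin<p<\umax$, and $\eta$ is positive and Lipschitz on its support $[\umin,\umax]$.
\end{assumption}

The network capacity is $c$ and the inflexible load is $d_0+D$, with $D$ random. Let $K$ be the headroom $c-d_0-D$, truncated to $[0,\phi(\umin)]$. The congestion price of \cite{st} and its excess over the day-ahead price are
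\begin{equation}
U:=\phi^{-1}(K),\qquad Z:=U-p .
\end{equation}
A day is \emph{tight} if $Z>0$, that is, if the agents with $u>p$ alone overload the network. It is \emph{slack} if $Z<0$, and then $m:=-Z$ is its \emph{margin}. We denote these events by $\Ti$ and $\Sl$, and their probabilities by $q$ and $\ell$.

\begin{assumption}\textbf{(Uncertain congestion).}\label{as:cong}
We have $q>0$, $\ell>0$ and $q+\ell=1$.
\end{assumption}

The law of $D$ is otherwise arbitrary. Both assumptions are in force throughout the paper.

\begin{definition}\textbf{(Information structure).}\label{def:info}
An information structure consists of a random state $\omega$, which determines $D$ and may contain further common noise, and a law $P(\cdot|\omega)$ of messages $s$. States and messages lie in standard Borel spaces, and the structure is commonly known. Each agent observes one message. Given $\omega$, the messages of the agents with any given utility are distributed according to $P(\cdot|\omega)$. The structure is \emph{public} if every $P(\cdot|\omega)$ is a point mass.
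\end{definition}

Expectations refer to the joint law of $(\omega,s)$, so $\E[\,\cdot\,|\omega]$ is an average over the population. A constant message is called \emph{secrecy}, which is the case treated in \cite{st}. The message $s=D$ is called \emph{transparency}. A DSO that knows $D$, can commit to a disclosure rule and is the agents' only source of information can choose any structure.

In Stage~1, an agent schedules a fraction $e(u,s)\in[0,1]$ of its maximum consumption at the price $p$. The scheduled demand with utility above $\pi$ is then
\begin{equation}
Q_\omega(\pi):=\int_\pi^{\umax}\E[e(u,s)|\omega]\,\eta(u)du .
\end{equation}
In Stage~2, the DSO buys back the excess in merit order at a uniform price. The redispatch volume and price are
\begin{align}
R&:=[Q_\omega(\umin)-K]^+,\nonumber\\
\Pi&:=\min\{\pi\ge\umin: Q_\omega(\pi)\le K\}.
\end{align}
Agents with $u<\Pi$ sell and the others consume, so a scheduled unit is worth $\max(u,\Pi)$. If $R=0$, then $\Pi=\umin$ and nobody sells. Since $Q_\omega\le\phi$, we always have $\Pi\le U$.

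\begin{definition}\textbf{(Nash equilibrium).}
A schedule $e$ is a Nash equilibrium if $e(u,s)=1$ whenever $\E[\max(u,\Pi)|s]>p$ and $e(u,s)=0$ whenever $\E[\max(u,\Pi)|s]<p$.
\end{definition}

The expected cost of the DSO is $C:=\E[\Pi R]$. Without gaming, only the agents with $u>p$ would schedule, and the cost would be
\begin{equation}
C_0:=\E\big[U\,(\phi(p)-\phi(U));\Ti\big].
\end{equation}

\section{Mean field game approach}\label{sec:mfg}
In this section, we first analyze the equilibria of an arbitrary information structure, and then maximize and minimize their cost.

\subsection{Ordering of agent strategies}
We measure utilities and prices downwards from $p$:
\begin{equation}
\theta:=p-u,\qquad \tb:=p-\umin,\qquad B:=p-\Pi .
\end{equation}
Agents with $\theta>0$ are potential gamers. The demand of those in $(0,\theta)$ is $H(\theta):=\phi(p-\theta)-\phi(p)$, and $h:=H'$ is positive and Lipschitz. The expected loss from scheduling one unit is
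\begin{equation}
g_s(\theta):=\E[\min(\theta,B)|s].
\end{equation}
The \emph{depth} $A(s)$ of a message is the least $\theta\in[0,\tb]$ with $g_s(\theta)\ge0$, or $\tb$ if there is none. Let $M:=\min(A,B)$.

\begin{lemma}\textbf{(Balance conditions).}\label{lem:balance}
In every Nash equilibrium, $B=-Z$ on $\Ti$ and $m\le B\le\tb$ on $\Sl$. Moreover:
\begin{itemize}
\item[(i)] All agents with $\theta<A(s)$ schedule after $s$. If some with $\theta>A(s)$ do so too, then $B\le A$ almost surely given $s$.
\item[(ii)] An agent consumes if and only if $\theta<M$, and its expected welfare per unit is $-\E[\min(\theta,M)|s]$.
\item[(iii)] For every message and every slack state, respectively,
\begin{align}
\E[M|s]&\le0,&&\text{with equality if }A<\tb,\label{eq:row}\\
\E[H(M)|\omega]&\le H(m),&&\text{with equality if }B<\tb.\label{eq:col}
\end{align}
\end{itemize}
Conversely, suppose that functions $A(s)\in[0,\tb]$ and $B(\omega)$ satisfy \eqref{eq:row} and \eqref{eq:col}, with $B=-Z$ on $\Ti$ and $B\in[0,\tb]$ on $\Sl$. Then scheduling exactly when $\theta<A(s)$ is a Nash equilibrium.
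\end{lemma}
\begin{proof}
Agents with $u>p$ gain at least $u-p$, so they schedule. Hence $Q_\omega=\phi$ on $[p,\umax]$, and $\Pi=U$ on $\Ti$. On $\Sl$ we have $K=\phi(p)+H(m)$, so $B$ is the largest $b\in[0,\tb]$ with
\begin{equation}\label{eq:price}
\int_0^b\E[e(p-\theta,s)|\omega]\,dH(\theta)\le H(m).
\end{equation}
In particular, $B\ge m$.

The function $g_s$ is continuous and nondecreasing, and $g_s(0)=-\E\big[[Z]^+|s\big]\le0$. Thus $g_s<0$ on $[0,A)$, and $g_s(A)\le0$ with equality if $A<\tb$. This gives \eqref{eq:row} and the first part of (i). If some $\theta>A$ schedules, then $g_s(\theta)=g_s(A)=0$, which forces $B\le A$.

An agent consumes when it schedules and $\theta<B$. By (i), this means $\theta<M$. Its welfare is $[-g_s(\theta)]^+$, which equals $-\E[\min(\theta,M)|s]$ by \eqref{eq:row}. The left side of \eqref{eq:price} at $b=B$ is therefore $\E[H(M)|\omega]$, and the maximality of $B$ gives \eqref{eq:col}.

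For the converse, let $\tilde B$ be generated by the stated schedule. On $\Ti$, $\tilde B=B$. On $\Sl$, \eqref{eq:price} and \eqref{eq:col} give $\tilde B\ge B$. If $\tilde B>B$, then $B<\tb$, so
\[
\E[H(\min(A,\tilde B))|\omega]\le H(m)=\E[H(M)|\omega].
\]
Hence $\min(A,\tilde B)=M$ in all cases, and \eqref{eq:row} holds for $\tilde B$. As the loss is nondecreasing in $\theta$, the schedule is a best response.
\end{proof}

\subsection{Existence and uniqueness}
Let $\Op$ be the set of slack states in which the inequality \eqref{eq:col} is strict, so that some capacity remains unused. The existence proof below is the usual monotone iteration for games with complementarities \cite{vzv}. The uniqueness proof is a double count, in the spirit of the rural hospitals theorem \cite{roth}, carried out at every truncation level.

\begin{theorem}\textbf{(Equilibrium under arbitrary forecasts).}\label{th:unique}
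Every information structure has a Nash equilibrium. All its equilibria have the same $M$, and hence the same consumption, agent welfare and set $\Op$. If $\Pr(\Op|s)>0$ or $\E[M|s]<0$, then they also have the same schedule after $s$, namely $\theta<A(s)$.
\end{theorem}
\begin{proof}
Start from $A_0=0$. Let $B_n$ be generated by the schedule $\theta<A_n(s)$, and let $A_{n+1}$ be the depth computed from $B_n$. A larger schedule lowers $B$, and a lower $B$ raises the depth. Thus $A_n\uparrow A$ and $B_n\downarrow B$. The pair $(A_{n+1},B_n)$ satisfies \eqref{eq:row}, and $(A_n,B_n)$ satisfies \eqref{eq:col}. If $A<\tb$, then every $A_n<\tb$. If $B<\tb$, then $B_n<\tb$ eventually. By bounded convergence, $(A,B)$ satisfies both conditions, so Lemma~\ref{lem:balance} gives an equilibrium.

Let $(\tilde A,\tilde B,\tilde M)$ come from any equilibrium. By induction, $\tilde A\ge A_n$ and $\tilde B\le B_n$, so $\tilde A\ge A$ and $\tilde B\le B$. Fix $r\in[0,\tb]$. We claim that
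\begin{equation}\label{eq:rowr}
\E[\min(M,r)|s]\ge\E[\min(\tilde M,r)|s].
\end{equation}
If $A(s)\ge r$, this follows from $\min(B,r)\ge\min(\tilde B,r)$. If $A(s)<r$, then by \eqref{eq:row} the left side is zero and the right side is at most zero. Similarly, on $\Sl$,
\begin{equation}\label{eq:colr}
\E[H(\min(M,r))|\omega]\le\E[H(\min(\tilde M,r))|\omega].
\end{equation}
If $\tilde B\ge r$, this follows from $\min(A,r)\le\min(\tilde A,r)$. If $\tilde B<r$, then by \eqref{eq:col} the right side is $H(m)$ and the left side is at most $H(m)$.

Define $N(\theta):=\Pr(\Sl,M>\theta)-\Pr(\Sl,\tilde M>\theta)$ and $\Phi(r):=\int_0^rN(\theta)d\theta$. Since $M=\tilde M=-Z$ on $\Ti$, averaging \eqref{eq:rowr} gives $\Phi\ge0$. Averaging \eqref{eq:colr} gives $\int_0^rNh\,d\theta\le0$. Integrating by parts,
\[
0\le h(r)\Phi(r)\le\int_0^r\Phi(\theta)h'(\theta)d\theta .
\]
As $h$ is positive and Lipschitz, Gr\"onwall's inequality yields $\Phi\equiv0$.

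Therefore, \eqref{eq:rowr} is an equality for every rational $r$. On $\{A\ge r\}$, this means $\min(B,r)=\min(\tilde B,r)$. Letting $r\uparrow A$, or taking $r=0$ if $A=0$, we obtain $M=\min(A,\tilde B)\le\tilde M$. Now $\Phi(\tb)=0$ gives $M=\tilde M$.

Finally, $\tilde B=\tb$ on $\Op$ by \eqref{eq:col}. If $\Pr(\Op|s)>0$, then $\tilde A(s)$ equals the value of $M$ on $\Op$, and no $\theta>\tilde A(s)$ schedules by Lemma~\ref{lem:balance}(i). If $\E[M|s]<0$, then $\tilde A(s)=\tb$ and everybody schedules.
\end{proof}

\subsection{The most costly forecast}
We now rank the days, breaking ties at random. A tight day has a rank $v\in(0,q)$ and a slack day has a rank $x\in(0,\ell)$. The ranks have Lebesgue measure as their law, and $Z=z(v)$ on $\Ti$ and $m=m(x)$ on $\Sl$ are positive and nondecreasing. Define
\begin{gather}
Y(v):=\int_0^vz(w)dw,\qquad X(x):=\int_0^xm(w)dw,\nonumber\\
x_0(v):=X^{-1}\big(\min(Y(v),X(\ell))\big),
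\end{gather}
and $\Delta:=Y(q)=\E[Z;\Ti]$. Unless the slack days run out, those up to rank $x_0(v)$ have just enough margin to offset the tight days up to rank $v$.

The \emph{alarm} is the public two-level message that is on for all tight days and for the slack days with $x<x_0(q)$. If $\E[U]<p$, it is on when $U$ exceeds the threshold at which $\E[U|\text{alarm}]=p$. Otherwise, it is always on. Let $k(U):=U(\phi(\umin)-\phi(U))$ be the cost of a day on which everybody schedules.

\begin{theorem}\textbf{(The alarm is the worst forecast).}\label{th:worst}
Every Nash equilibrium of every information structure satisfies
\begin{equation}\label{eq:cmax}
C\le C_{\max}:=\E[k(U);\Ti]+\int_0^{x_0(q)}k(p-m(x))dx .
\end{equation}
Equality holds in an equilibrium of the alarm. If the alarm is restricted to slack ranks below $x<x_0(q)$, its equilibrium is unique, and the cost tends to $C_{\max}$ as $x\uparrow x_0(q)$.
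\end{theorem}
\begin{proof}
A tight day costs at most $k(U)$. On a slack day, let $I(\omega,s)$ indicate that a positive mass of agents with $\theta>B$ schedules after $s$, and let $\gamma:=\E[I|\omega]$. Since $B\ge m$, we have $R\le\gamma\,(H(\tb)-H(m))$. Together with $\Pi\le U$, this gives $\Pi R\le\gamma k(U)$.

If $I=1$, then $A\ge B$ by Lemma~\ref{lem:balance}(i), so $M=B\ge m$. Also, $M\ge0$ on $\Sl$ and $M=-Z$ on $\Ti$. Hence \eqref{eq:row} gives
\[
\E[\gamma m;\Sl]\le\E[M;\Sl]\le\Delta .
\]
The ratio $k(p-m)/m$ is nonnegative and nonincreasing in $m$. By the Neyman--Pearson lemma, $\E[\gamma k(U);\Sl]$ is maximized under this constraint by taking $\gamma=1$ on the ranks below $x_0(q)$ and $\gamma=0$ elsewhere. This proves \eqref{eq:cmax}.

When the alarm is on, set $A=\tb$ and $B=-Z$. When it is off, set $A=0$ and $B=\tb$. Since $\E[Z|\text{alarm}]\ge0$, conditions \eqref{eq:row} and \eqref{eq:col} hold, and the cost is $C_{\max}$. The same construction applies to the restricted alarm. There, $\E[M|\text{alarm}]<0$ and all other days lie in $\Op$, so Theorem~\ref{th:unique} gives uniqueness.
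\end{proof}

Under transparency, everybody schedules on tight days and no gamer does on slack days. Its cost is therefore the first term of \eqref{eq:cmax}. The second term is the cost of congestion that the warning itself creates.

\subsection{The least costly forecast}
Gamers are deterred by the risk of being left with unwanted energy on a slack day. Slack days are thus a scarce resource, which the DSO spends to conceal tight days. We describe this spending by a measure $\mu$ of mass $\ell$ on $[0,\tb]$, to be read as the distribution of depths on slack days. We call $\mu$ \emph{feasible} if, for all $r\in[0,\tb]$,
\begin{equation}\label{eq:feas}
\int H(\min(a,r))\,\mu(da)\le\E[H(\min(m,r));\Sl].
\end{equation}
Define $y_\mu(\theta):=\int_{[0,\theta]}a\,\mu(da)$ and
\begin{align}
\Psi(y)&:=\int_{Y^{-1}(\min(y,\Delta))}^q(p+z(v))dv,\nonumber\\
J(\mu)&:=\int_0^{\tb}\Psi(y_\mu(\theta))\,dH(\theta).
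\end{align}
The slope of $\Psi$ is $-(p+z)/z$ on $(0,\Delta)$ and zero afterwards, so $\Psi$ is convex and nonincreasing. Hence minimizing $J$ over feasible $\mu$ is a convex program.

We use a classical result on the increasing concave order \cite{strassen}, \cite[Sec.~4.A]{ss}. For bounded random variables $V$ and $W$, the following are equivalent:
\begin{itemize}
\item[(a)] $\E[\min(V,t)]\le\E[\min(W,t)]$ for all $t$;
\item[(b)] $V$ and $W$ can be coupled so that $\E[V|W]\le W$;
\item[(c)] the integral over $(0,x)$ of the quantile function of $V$ is at most that of $W$, for all $x\in(0,1]$.
\end{itemize}

\begin{lemma}\textbf{(Graded policies).}\label{lem:graded}
For every feasible $\mu$, there are a cutoff $v_1\in[0,q]$, a nondecreasing $a:(0,v_1)\to(0,\tb]$ and an information structure of the following form:
\begin{itemize}
\item[(i)] tight days with $v>v_1$ are announced;
\item[(ii)] on a tight day with $v<v_1$, all agents get the message $a(v)$;
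\item[(iii)] on a slack day, the agents get numerical messages whose law depends on the margin.
\end{itemize}
This structure has an equilibrium in which the message $a$ makes exactly the agents with $\theta<a$ schedule. Its cost is $C_0+J(\mu)$, and
\begin{equation}\label{eq:Jpolicy}
J(\mu)=\int_0^{v_1}(p+z)H(a)dv+H(\tb)\int_{v_1}^q(p+z)dv .
\end{equation}
\end{lemma}
\begin{proof}
If $y_\mu(\tb)>\Delta$, move mass from the top of $\mu$ to $0$ until $y_\mu(\tb)=\Delta$. This preserves feasibility, $\min(y_\mu,\Delta)$ and $J$. Now set
\[
v_1:=Y^{-1}(y_\mu(\tb)),\quad a(v):=\min\{\theta:y_\mu(\theta)\ge Y(v)\}.
\]
For $v<v_1$, we have $a(v)\le\theta$ if and only if $Y(v)\le y_\mu(\theta)$. This gives \eqref{eq:Jpolicy}, and shows that $a\,\mu(da)$ is the image of $z(v)dv$ under $a(\cdot)$.

By \eqref{eq:feas} and (b), a variable $a$ with law $\mu/\ell$ can be coupled with the margin of a slack day so that $\E[H(a)|m]\le H(m)$. On a slack day, send each agent a draw from the conditional law of $a$ given $m$.

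Take $A=a$ after the message $a$, and $A=\tb$ after an announcement. Take $B=\tb$ on $\Sl$ and $B=-Z$ on $\Ti$. Condition \eqref{eq:col} holds by the choice of coupling. For any set $F$ of numerical messages,
\[
\E[M;s\in F]=\int_Fa\,\mu(da)-\int_{\{v<v_1:\,a(v)\in F\}}z\,dv=0,
\]
while $M<0$ after an announcement. Thus \eqref{eq:row} holds, and Lemma~\ref{lem:balance} gives the equilibrium. It has $R=0$ on $\Sl$ and $R=\phi(p)-\phi(U)+H(A)$ on $\Ti$. By \eqref{eq:Jpolicy}, its cost is $C_0+J(\mu)$.
\end{proof}

The following theorem is the main result of the paper.

\begin{theorem}\textbf{(Exact range of the redispatch cost).}\label{th:best}
The minimum in
\begin{equation}\label{eq:cmin}
C_{\min}:=C_0+\min_{\mu\ \mathrm{feasible}}J(\mu)
\end{equation}
is attained. The set of costs of all Nash equilibria of all information structures is exactly $[C_{\min},C_{\max}]$, and a graded policy attains $C_{\min}$.
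\end{theorem}
\begin{proof}
The feasible set is weakly compact and contains the point mass at $0$. If $\mu_n\to\mu$ weakly, then $y_{\mu_n}(\theta)\to y_\mu(\theta)$ for all but countably many $\theta$. So $J$ is continuous and has a minimizer. By Lemma~\ref{lem:graded}, a graded policy attains $C_{\min}$.

Now take any equilibrium of any structure, and let $\mu$ be the distribution of $M$ on $\Sl$. By \eqref{eq:col},
\[
\E[H(\min(M,r))|\omega]\le\min(H(m),H(r))\quad\text{on }\Sl,
\]
so $\mu$ is feasible. For $\theta<\tb$, the event $\{A\le\theta\}$ depends only on the message, and \eqref{eq:row} is an equality on it. Since $0\le M\le A$ on $\Sl$,
\begin{equation}\label{eq:cover}
\E[Z;\Ti,A\le\theta]=\E[M;\Sl,A\le\theta]\le y_\mu(\theta).
\end{equation}
On $\Ti$, the ratio $U/Z$ is decreasing in $Z$. By the Neyman--Pearson lemma, \eqref{eq:cover} implies
\begin{equation}\label{eq:np}
\E[U;\Ti,A>\theta]\ge\Psi(y_\mu(\theta)).
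\end{equation}
On $\Ti$, we also have $\Pi=U$ and $R\ge\phi(p)-\phi(U)+\E[H(A)|\omega]$. Integrating \eqref{eq:np} against $dH$ therefore gives
\begin{equation}\label{eq:lower}
C\ge C_0+J(\mu)+\E[\Pi R;\Sl]\ge C_{\min}.
\end{equation}
The upper end of the range is Theorem~\ref{th:worst}. Every value in between is obtained by choosing between the two extreme structures with a public coin.
\end{proof}

\begin{corollary}\textbf{(Common policies are not optimal).}\label{cor:common}
An equilibrium with cost $C_{\min}$ has no redispatch on slack days. Transparency is never optimal. If arbitrarily small margins occur, \textit{i.e.}, $m(0+)=0$, then no public signal that reports the cell of $U$ in a partition into intervals is optimal. This includes secrecy and threshold-based traffic lights.
\end{corollary}
\begin{proof}
If $R>0$, then $\Pi>\umin\ge0$, so \eqref{eq:lower} gives the first claim. Transparency costs $C_0+\Psi(0)H(\tb)$. The distribution of $\min(m,\tb/2)$ on $\Sl$ is feasible and has $J<\Psi(0)H(\tb)$, which gives the second claim.

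If no cell contains both tight and slack days with positive probability, then everybody schedules on tight days, and the cost is at least that of transparency. Otherwise, some cell contains both. Its depth $A$ is positive, and it contains slack days with $m<A$. These have $R>0$, so the first claim applies.
\end{proof}

\begin{remark}\textbf{(Asking for utilities does not help).}\label{rem:menu}
Suppose that each agent first selects a message rule from a menu, for instance by reporting a utility. Let $e_\theta(\omega)$ be the resulting probability that type $\theta$ schedules. Its welfare is $V(\theta)=-\E[e_\theta\min(\theta,B)]$. Since any type can copy any other, $V$ is convex, with subgradient $-S(\theta)$, where $S(\theta):=\E[e_\theta;B>\theta]$. Always scheduling is an option, so $V(0+)=\Delta$. The measure $\mu$ of mass $\ell$ with tail function $S$ is feasible by \eqref{eq:price}, and for almost every $\theta$,
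\[
\E[e_\theta Z;\Ti]\ge V(\theta)+\theta S(\theta)=\Delta-y_\mu(\theta).
\]
This replaces \eqref{eq:cover}, and $C\ge C_{\min}$ follows as before.
\end{remark}

\subsection{Closed form for linear demand}
In this subsection, $\eta$ is constant on $[\umin,p]$, so $H(\theta)=\eta\theta$. This covers the uniformly distributed utilities in the simulations of \cite{st}. We place no further restriction on the load. Define
\begin{align}
\sigma(v)&:=\int_0^v\sqrt{z(w)(p+z(w))}\,dw,\nonumber\\
\rho(v)&:=\sup_{0\le w<v}\frac{\sigma(v)-\sigma(w)}{\ell-x_0(w)},\nonumber\\
v^\ast&:=\sup\Big\{v<q:\ 2\rho(v)\sqrt{\tfrac{z(v)}{p+z(v)}}\le\tb\Big\},
\end{align}
where division by zero gives $+\infty$. Let $\hat x$ be the least concave function on $[0,\sigma(v^\ast)]$ whose graph lies on or above the points $(\sigma(v),x_0(v))$, $0\le v\le v^\ast$, and the point $(\sigma(v^\ast),\ell)$.

\begin{theorem}\textbf{(Optimal forecast for linear demand).}\label{th:linear}
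Let $\eta$ be constant on $[\umin,p]$. Then
\begin{equation}\label{eq:closed}
\begin{split}
C_{\min}=C_0+\eta\int_0^q\min\big\{&2\rho\sqrt{z(p+z)},\\
&\ \tb\,(p+z)\big\}\,dv .
\end{split}
\end{equation}
This cost is attained by the graded policy with cutoff $v^\ast$ and
\begin{equation}\label{eq:depth}
a(v)=\frac{1}{\hat x'(\sigma(v))}\sqrt{\frac{z(v)}{p+z(v)}}\ \le\ \frac{\tb}{2}.
\end{equation}
\end{theorem}
\begin{proof}
For $t>0$, define
\[
T(t):=\min_{w\in[0,q]}\big\{\sigma(w)+t(\ell-x_0(w))\big\}\ge0 .
\]
Then $\rho(v)>t$ if and only if $\sigma(v)>T(t)$. Hence $\rho$ is nondecreasing and left-continuous, and for every $v_1$,
\begin{equation}\label{eq:cake}
\int_0^\infty[\sigma(v_1)-T(t)]^+dt=\int_0^{v_1}\rho\,d\sigma .
\end{equation}

We first prove the lower bound. Take a feasible $\mu$, normalized as in the proof of Lemma~\ref{lem:graded}, and its policy $(v_1,a)$. On $(0,\tb]$, $\mu$ is the image of $(z/a)dv$ under $a(\cdot)$. Put
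\[
x(v):=\mu(\{0\})+\int_0^v\frac za\,dw,\qquad \xi:=a\sqrt{\frac{p+z}{z}} .
\]
Then $x(v_1)=\ell$, $dx=d\sigma/\xi$ and $(p+z)a\,dv=\xi\,d\sigma$. The quantile function of $\mu$ integrates to $Y(v)$ over $(0,x(v))$. By (c), feasibility gives $Y(v)\le X(x(v))$, so $x(v)\ge x_0(v)$. For $t>0$ and $w\le v_1$, it follows that
\begin{align}
\int_0^{v_1}\Big[1-\frac t\xi\Big]^+d\sigma
&\ge\int_w^{v_1}\Big(1-\frac t\xi\Big)d\sigma\nonumber\\
&\ge\sigma(v_1)-\sigma(w)-t(\ell-x_0(w)).\label{eq:layer}
\end{align}
For $w>v_1$, the last expression is negative. So the left side of \eqref{eq:layer} is at least $[\sigma(v_1)-T(t)]^+$. Integrate over $t$, using $\int_0^\infty[1-t/\xi]^+dt=\xi/2$ and \eqref{eq:cake}:
\begin{equation}\label{eq:twice}
\int_0^{v_1}(p+z)a\,dv\ge2\int_0^{v_1}\rho\sqrt{z(p+z)}\,dv .
\end{equation}
By \eqref{eq:Jpolicy}, $C_0+J(\mu)$ is at least the right side of \eqref{eq:closed}.

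Next, we prove attainment. The function $\rho\sqrt{z/(p+z)}$ is nondecreasing and tends to zero as $v\downarrow0$. So $v^\ast>0$, and the minimum in \eqref{eq:closed} is its first entry for $v<v^\ast$ and its second for $v>v^\ast$. By left-continuity, $\rho(v^\ast)<\infty$. Thus $x_0(v)<\ell$ and $X(x_0(v))=Y(v)$ for $v<v^\ast$.

The line through $(\sigma(v^\ast),\ell)$ with slope $1/\rho(v^\ast)$ lies on or above all the points that define $\hat x$. Hence $\xi:=1/\hat x'(\sigma)$ is nondecreasing and at most $\rho(v^\ast)$. The function $a$ in \eqref{eq:depth} is therefore nondecreasing and at most $\tb/2$.

Let $\mu$ be the image of $(z/a)dv=d\hat x$ under $a(\cdot)$. It has mass $\ell$, because $\hat x$ rises from $0$ to $\ell$. Its quantile function integrates to $Y(v)\le X(\hat x(\sigma(v)))$ over $(0,\hat x(\sigma(v)))$, so $\mu$ is feasible by (c). Its graded policy is $(v^\ast,a)$.

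For $t>0$, the set $\{\xi>t\}$ is empty or an interval with endpoints $w<v^\ast$. In the latter case, either $w=0$ or $\hat x$ is not affine near $\sigma(w)$. Either way, $\hat x(\sigma(w))=x_0(w)$, and both inequalities in \eqref{eq:layer} are equalities for this $w$. So the left side of \eqref{eq:layer} equals $[\sigma(v^\ast)-T(t)]^+$ for every $t$. Consequently, \eqref{eq:twice} is an equality, and the policy has the cost \eqref{eq:closed}.
\end{proof}

A graded policy may send different messages to different agents on slack days. The next corollary gives a condition under which this is unnecessary.

\begin{corollary}\textbf{(Public policy with three zones).}\label{cor:public}
Let $\eta$ be constant on $[\umin,p]$, and let $m(x_0(v))^2(p+z(v))/z(v)$ be nondecreasing on $(0,v^\ast)$. Then a public structure attains $C_{\min}$. It has three zones, some of which may be empty:
\begin{itemize}
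\item[(i)] the mildest tight days are paired with the narrowest slack days, and $a(v)=m(x_0(v))$;
\item[(ii)] intermediate tight days are mixed with slack days, at odds of slack to tight proportional to $\sqrt{z(p+z)}$;
\item[(iii)] the most severe tight days are announced.
\end{itemize}
\end{corollary}
\begin{proof}
We have $dx_0/d\sigma=\sqrt{z/(p+z)}\,/\,m(x_0)$, so $x_0$ is concave in $\sigma$. Hence $\hat x$ follows $x_0$ up to some point and is affine afterwards, with $\hat x'\ge dx_0/d\sigma$ throughout. By \eqref{eq:depth},
\[
a(v)\le m(x_0(v))\le m(\hat x(\sigma(v))).
\]
We can therefore send $a(v)$ to all agents on the slack day of rank $\hat x(\sigma(v))$. This replaces the coupling in Lemma~\ref{lem:graded}, and \eqref{eq:col} still holds. The first inequality is an equality where $\hat x$ follows $x_0$. On the affine part, the odds $d\hat x/dv$ are proportional to $\sigma'$.
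\end{proof}

\subsection{Imperfect forecasts and equilibrium selection}
An optimal policy uses the exact value of $U$. It may also fill the network exactly on slack days, and can then have further, more costly equilibria. We now return to general $\eta$ and show that the value $C_{\min}$ is robust in both respects.

\begin{theorem}\textbf{(Approaching the least cost in every equilibrium).}\label{th:robust}
For every $\varepsilon>0$, there is $\delta>0$ with the following property. From any forecast $\hat U$ with $\E|\hat U-U|\le\delta$, the DSO can generate an information structure with finitely many private messages in which every Nash equilibrium has $C\le C_{\min}+\varepsilon$.
\end{theorem}
\begin{proof}
Start from an optimal graded policy and fix an integer $n$. Let $a^-$ be the largest multiple of $\tb/n$ strictly below $a$, with $a^-=0$ if $a=0$. On slack days, send $a^-$ instead of $a$. On concealed tight days, send $a^-$ with probability $(1-1/n)a^-/a$, and announce the day otherwise. Averaging over the ranks, we may assume that each message $j$ has a probability $\kappa_j(U)$ that depends only on $U$. Discard messages of probability zero. Every numerical message satisfies
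\begin{equation}\label{eq:thin}
\E[Z;\Ti,s=j]=(1-1/n)\,j\Pr(\Sl,s=j).
\end{equation}

Assign the nominal depth $\bar A(j)=j$ to the messages $j>0$, the depth $\tb$ to the announcement, and a depth $\tau\ge0$ to the message $0$. Define
\begin{align*}
G&:=\{\omega\in\Sl:\ \E[H(\bar A)|\omega]<H(m)\},\\
\bar C&:=\E\Big[U\big[\phi(p)-\phi(U)+\E[H(\bar A)|\omega]\big]^+\Big].
\end{align*}
For $\tau=0$, we have $G=\Sl$, and $\bar C\to C_{\min}$ as $n\to\infty$ by bounded convergence. Fix $n$ with $\bar C<C_{\min}+\varepsilon$. As $\tau\downarrow0$, $G$ increases to $\Sl$. By \eqref{eq:thin}, we can fix $\tau\in(0,\tb)$ such that, for all numerical $j$,
\begin{equation}\label{eq:strict}
\begin{gathered}
\E[Z;\Ti,s=j]<\bar A(j)\Pr(G,s=j),\\
\bar C<C_{\min}+\varepsilon .
\end{gathered}
\end{equation}

Now let the DSO draw $U'$ from the conditional law of $U$ given $\hat U$, and use the probabilities $\kappa_j(U')$. Then $U'$ has the law of $U$, and $\E|U'-U|\le2\delta$. Approximating $\kappa_j$ by Lipschitz functions in $L^1$ of this law shows that $\E|\kappa_j(U')-\kappa_j(U)|\to0$ as $\delta\to0$, uniformly over the forecasts $\hat U$. The event $G$ is defined by a strict inequality, so the probability of the part of it that is lost also tends to zero. Hence the finitely many inequalities \eqref{eq:strict} persist for small $\delta$.

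Finally, consider the iterates $A_i,B_i$ in the proof of Theorem~\ref{th:unique}. If $A_i\le\bar A$, then $B_i=\tb$ on $G$ and $B_i\ge0$ on $\Sl$. By \eqref{eq:strict}, $\E[\min(\bar A,B_i);s=j]>0$ for every numerical $j$, so $A_{i+1}\le\bar A$. It follows that $M\le A\le\bar A$ and $G\subseteq\Op$. Since $\Pr(G,s=j)>0$, Theorem~\ref{th:unique} shows that, in every equilibrium, only agents with $\theta<\bar A(j)$ schedule after $j$. Together with $\Pi\le U$, this gives $C\le\bar C$.
\end{proof}

\section{Numerical Results}\label{sec:num}
In this section, we evaluate the formulas in an example. Let $p=1$ and $\eta=1$ on $[0,2]$, so that $\tb=1$ and $k(U)=U^2$. Let $Z$ be uniform on $[-\alpha,\beta]$, with $0<\alpha\le1/2$ and $0<\beta\le1$. Then $x_0(v)=\min(v,\ell)$, and Corollary~\ref{cor:public} applies.

First, let $\beta>\alpha$. For $v\le\ell$ we have $\rho\le\sqrt{z(1+z)}$, and for $v>\ell$ we have $\rho=\infty$. Thus $v^\ast=\ell$ and $a=z$. It is optimal to publish $|Z|$, that is, the distance from the congestion threshold without its sign. This gives
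\begin{equation}
C_{\min}=C_0+\frac{\int_0^\alpha z(1+z)dz+\int_\alpha^\beta(1+z)dz}{\alpha+\beta}.
\end{equation}
The signal $|Z|$ also has an equilibrium in which everybody schedules, so the perturbation of Theorem~\ref{th:robust} is needed here. Under secrecy, everybody schedules on every day. Taking $\beta=\alpha+\alpha^2$ and $\alpha\to0$, we obtain $C_{\min}\to0$, while the costs of secrecy and transparency tend to $1$ and $1/2$. Both can therefore be worse than the optimum by an arbitrarily large factor.

Next, let $\beta<\alpha$. Under secrecy, the depth is $A=\alpha-\sqrt{\alpha^2-\beta^2}$ and the cost is $\E\big[U[Z+A]^+\big]$. The alarm is on when $Z>-\beta$. For $(\alpha,\beta)=(0.2,0.1)$, the optimal policy announces nothing, and it passes from the first zone to the second at $z\approx0.012$.

\begin{table}[t]
\caption{Expected redispatch cost for $Z$ uniform on $[-\alpha,\beta]$.}
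\label{tab:cost}
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
$(\alpha,\beta)$ & $(0.20,\,0.10)$ & $(0.10,\,0.11)$\\
\midrule
No gaming, $C_0$ & 0.018 & 0.031\\
Best forecast, $C_{\min}$ & 0.026 & 0.109\\
Secrecy & 0.028 & 1.014\\
Transparency & 0.368 & 0.584\\
Alarm, $C_{\max}$ & 0.669 & 1.014\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cost} lists the costs for one instance of each case. In the first, the mean congestion price is below the day-ahead price. Secrecy is then close to optimal, whereas the alarm costs about 26 times the optimum. In the second, the mean congestion price is slightly above the day-ahead price. Secrecy is then the worst policy, and the best forecast costs less than a fifth as much as transparency.

\section{Conclusions and Future Work}\label{sec:con}
In this paper, we have determined what forecasts can do to the increase-decrease game on a single constraint with a fixed day-ahead price. Equilibrium consumption is unique under every information structure, and the redispatch cost ranges over an explicit interval. A congestion alarm with a safety margin attains its upper end. Its lower end is attained by a graded policy that never causes redispatch on a slack day, and is known in closed form for linear demand.

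Both bounds hold whoever supplies the forecasts, provided that the messages do not depend on the agents' utilities. Approaching the lower bound requires a DSO that can commit, forecasts accurately and controls the agents' information. We have not determined the optimal policy for a fixed level of forecast error, or when agents have independent forecasts of their own. These problems, as well as coupled constraints and a day-ahead price that responds to local demand, are left for future work.

\begin{thebibliography}{99}
\bibitem{hirth} L.~Hirth and I.~Schlecht, ``Market-based redispatch in zonal electricity markets: The preconditions for and consequence of inc-dec gaming,'' ZBW working paper, 2020.
\bibitem{eu} Regulation (EU) 2019/943 on the internal market for electricity, Art.~13(3)(d), 2019.
\bibitem{holmberg15} P.~Holmberg and E.~Lazarczyk, ``Comparison of congestion management techniques: Nodal, zonal and discriminatory pricing,'' \emph{The Energy Journal}, vol.~36, no.~2, 2015.
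\bibitem{ehrhart26} K.-M.~Ehrhart, A.~Eicke, L.~Hirth, F.~Ocker, M.~Ott, I.~Schlecht, and R.~Wang, ``Congestion management games in electricity markets,'' \emph{The Energy Journal}, vol.~47, no.~1, pp.~77--108, 2026.
\bibitem{ehrhart25} K.-M.~Ehrhart, A.~Eicke, L.~Hirth, F.~Ocker, M.~Ott, I.~Schlecht, and R.~Wang, ``Analysis of a capacity-based redispatch mechanism,'' \emph{Energy Economics}, vol.~149, 108751, 2025.
\bibitem{holmberg24} P.~Holmberg, ``The inc-dec game and how to mitigate it,'' IFN Working Paper 1512, 2024.
\bibitem{holst} B.~van der Holst, T.~Swarts, P.~Nguyen, J.~Morren, and K.~Kok, ``Mitigating increase-decrease gaming with alternative connection agreements: A defender-attacker-defender game,'' arXiv:2510.07102, 2025.
\bibitem{linnenbrink} D.~Linnenbrink, ``The cost of fairness in electricity markets,'' ZEW Discussion Paper 26-040, 2026.
\bibitem{st} A.~Silani and S.~H.~Tindemans, ``Stochastic mean field game for strategic bidding of consumers in congested distribution networks,'' arXiv:2403.11836, 2024.
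\bibitem{kg} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, no.~6, 2011.
\bibitem{bm} D.~Bergemann and S.~Morris, ``Bayes correlated equilibrium and the comparison of information structures in games,'' \emph{Theoretical Economics}, vol.~11, no.~2, 2016.
\bibitem{yang} P.~Yang, K.~Iyer, and P.~Frazier, ``Information design in spatial resource competition,'' arXiv:1909.12723, 2019.
\bibitem{koessler} F.~Koessler, M.~Scarsini, and T.~Tomala, ``Information design and full implementation in nonatomic games,'' arXiv:2502.05920, 2025.
\bibitem{rayo} L.~Rayo and I.~Segal, ``Optimal information disclosure,'' \emph{Journal of Political Economy}, vol.~118, no.~5, 2010.
\bibitem{goldstein} I.~Goldstein and Y.~Leitner, ``Stress tests and information disclosure,'' \emph{Journal of Economic Theory}, vol.~177, 2018.
\bibitem{guo} Y.~Guo and E.~Shmaya, ``The interval structure of optimal disclosure,'' \emph{Econometrica}, vol.~87, no.~2, 2019.
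\bibitem{kcw} A.~Kolotilin, R.~Corrao, and A.~Wolitzky, ``Persuasion and matching: Optimal productive transport,'' arXiv:2311.02889, 2023.
\bibitem{myerson} R.~B.~Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, no.~1, 1981.
\bibitem{vzv} T.~Van Zandt and X.~Vives, ``Monotone equilibria in Bayesian games of strategic complementarities,'' \emph{Journal of Economic Theory}, vol.~134, 2007.
\bibitem{roth} A.~E.~Roth, ``On the allocation of residents to rural hospitals: A general property of two-sided matching markets,'' \emph{Econometrica}, vol.~54, no.~2, 1986.
\bibitem{strassen} V.~Strassen, ``The existence of probability measures with given marginals,'' \emph{Annals of Mathematical Statistics}, vol.~36, no.~2, 1965.
\bibitem{ss} M.~Shaked and J.~G.~Shanthikumar, \emph{Stochastic Orders}. New York: Springer, 2007.
\end{thebibliography}

\end{document}
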